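# On the Rigidity of Conditional Independence under Temporal Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the relation $X\perp\!\!\!\perp Z\mid Y$ survives summation over $k$ time steps. Fan, Gong and Zhang (2024) characterized this by an integral equation for each $k$ and showed that partial linearity suffices. We find all temporally i.i.d. models that solve the equation for infinitely many $k$, assuming only Carleman's moment condition and a nonsingular $Y$. They are the models in which every conditional cumulant of $X$ given $Y$, or every one of $Z$ given $Y$, is affine. In any other chain or fork the aggregates eventually stay at distance at least $ck^{-(p+q)/2}$ from all conditionally independent laws, where $p$ and $q$ are the orders of nonlinearity of the two sides. Both the exponent and the moment condition are sharp. For regenerative processes, which allow self-lags and time delays, we prove that a long-run version of the affine condition remains necessary, with a single exception governed by conics.

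## 1 Introduction

Constraint-based causal discovery reads a graph off the conditional independences in the data. Often each recorded value is a sum of $k$ consecutive values of a faster process, with $k$ large and unknown. Suppose that hourly temperature drives both electricity demand and water demand. The two demands may be independent given the temperature in each hour. Their monthly totals can still be dependent given the monthly mean temperature, because both respond to heat spikes that the mean conceals. A discovery algorithm then reports an edge that does not exist.

Fan, Gong and Zhang (2024) asked when this failure is avoided. Write $S_X,S_Y,S_Z$ for the sums over $k$ steps. For a chain or fork with middle variable $Y$, their main theorem (Theorem 4.4) states that $S_X\perp\!\!\!\perp S_Z\mid S_Y$ holds exactly when

$$\int p(s_Z\mid y_{1:k})\,\{p(y_{1:k}\mid s_Y,s_X)-p(y_{1:k}\mid s_Y)\}\,dy_{1:k}=0\quad\text{for all }s_X,s_Y,s_Z. \tag{1}$$

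They deduce that one linear mechanism out of $Y$ is enough. Two questions remain: which models solve (1), and by how much do the others fail?

### 1.1 Contributions

1. We classify the temporally i.i.d. models that are consistent for infinitely many $k$ (Theorem 3.2). The mechanisms are arbitrary measurable functions, and no exceptional set of models is discarded. In particular, the sufficient condition in Corollary 4.5 of Fan et al. is also necessary.
2. We determine the size of the violation. For i.i.d. models with a density it has exact order $k^{-r/2}$, for an integer $r$ computed from the cumulants. We prove $r\le p+q$ and show that equality occurs for all $p,q$ (Theorem 3.4).
3. For processes with memory, we prove that the violation is bounded below by a power of $k$ unless one side is affine in the long run or both sides are conic (Theorem 4.1). This gives a complete classification for forks driven by a Gaussian autoregression (Corollary 4.2).
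4. We show that finitely many values of $k$ do not suffice, that Carleman's condition cannot be relaxed, and that the conic exception occurs (Section 5).

### 1.2 Related work

Gong et al. (2017) treated aggregated linear VAR models, and Fan et al. (2024) posed the nonlinear problem. Luo, Sun and Zhang (2026) studied sums of i.i.d. cells. They expressed the criterion as the vanishing of a conditional covariance, proved it for linear models, and observed its failure in nonlinear simulations. Stoyanov (2026) gave upper bounds on the nonlinearity of a regression function after aggregation of a Lévy process. None of these works classifies the solutions of (1) or bounds the violation from below.

The affine condition itself is classical. When exponential moments exist, it says that a natural exponential family has a *cut* (Barndorff-Nielsen and Koudou, 1995). Its sufficiency here is elementary, and our contribution is its necessity. We use the saddlepoint expansion of Daniels (1954) as a formal series, with Perron's formula for its coefficients. The computation in Appendix D is in the spirit of the classification of exact saddlepoint approximations by Daniels (1980) and Blæsild and Jensen (1985). It ends in Monge's differential equation for conics. Example 5.2 uses the band-limited products of Ingham (1934).

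## 2 Preliminary

### 2.1 The Process and its Temporal Aggregation

Let $\Xi_t=(X_t,Y_t,Z_t)\in\mathbb R^3$ for $t\ge1$, and let $(S_X,S_Y,S_Z)=\sum_{t\le k}\Xi_t$.

**Definition 2.1 (Consistency and Defect).** The process is *consistent at $k$* if $S_X\perp\!\!\!\perp S_Z\mid S_Y$. The *defect* $\delta_k$ is the distance, in total variation norm, from the law of $(S_X,S_Y,S_Z)$ to the set of all laws with this conditional independence.

Pinsker's inequality gives $I(S_X;S_Z\mid S_Y)\ge\delta_k^2/2$. Our lower bounds therefore also apply to conditional mutual information.

**Assumption 2.2 (Regeneration).**

- (a) $\sup_t\mathbb E|\Xi_t|^n<\infty$ for every $n$.
- (b) The sequence $(\Xi_t)$ is a concatenation of independent nonempty blocks. The blocks after the first are identically distributed, and all block lengths have exponential tails.
- (c) With positive probability the second block has length one, and on this event the law of its $Y$-value is *nonsingular*, meaning that it has a nonzero absolutely continuous part.

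An i.i.d. sequence with all moments and nonsingular $Y$ satisfies the assumption with blocks of length one. Conditions (b) and (c) also hold for a Markov chain with the following two properties. Its transition density is bounded away from zero on bounded sets. It satisfies $\mathbb E[V(\Xi_{t+1})\mid\Xi_t]\le\gamma V(\Xi_t)+C$, where $\gamma<1$, $V\ge0$ is continuous and tends to infinity, and $\mathbb EV(\Xi_1)<\infty$. The blocks are those of the split chain (Meyn and Tweedie, 2009, Chapters 5 and 15). This criterion applies both to aligned models and directly to time-delay VAR models.

### 2.2 Long-Run Cumulants

All generating functions of moments and cumulants below are formal power series. We write $\operatorname{ord}$ for the least total degree in a series, with $\operatorname{ord}0=\infty$. For a series involving $u$ and $v$, put

$$\square F=F-F|_{v=0}-F|_{u=0}+F|_{u=v=0}.$$

By Lemma A.1 there are series $K$ and $R$, with $K_{\theta\theta}(0)>0$, such that

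$$\log\mathbb E\,e^{uS_X+\theta S_Y+vS_Z}=kK(u,\theta,v)+R(u,\theta,v)$$

up to an exponentially small error in each coefficient. In the i.i.d. case $K$ is the cumulant series of $\Xi_1$ and $R=0$.

Center $Y$ so that $K_\theta(0)=0$. Let $\theta^*(u,m,v)$ be the series without constant term that solves $K_\theta(u,\theta^*,v)=m$, and set

$$L=K(u,\theta^*,v)-m\theta^*,\qquad H=-L_{mm}=\theta^*_m=1/K_{\theta\theta}(u,\theta^*,v).$$

**Definition 2.3 (Order of Nonlinearity).** The *long-run conditional cumulants* of $X$ are $\lambda_j^X(m)=\partial_u^jL(0,m,0)$ for $j\ge1$. The *order of nonlinearity* of $X$ is

$$p=\operatorname{ord}\{H(u,m,0)-H(0,m,0)\}.$$

Define $\lambda_j^Z$ and the order $q$ of $Z$ in the same way, using $v$.

Informally, $k\lambda_j^X(m)$ is the leading term of the $j$th cumulant of $S_X$ given $S_Y=km$. We have $p=\infty$ exactly when all $\lambda_j^X$ are affine. In the i.i.d. case, $p=1$ exactly when the residual of the linear regression of $X$ on $Y$ is correlated with $Y^2$.

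Rescaling $Y$, and subtracting affine functions of $Y$ from $X$ and $Z$, changes none of $\delta_k,p,q$. It only rescales $m$ and adds affine functions to $\lambda_1^X$ and $\lambda_1^Z$. We may therefore normalize so that

$$K=\theta^2/2+Q(u,v)+K_3,$$

where $Q$ is a quadratic form and $\operatorname{ord}K_3\ge3$. With $G$ standard normal, define

$$\mathcal M(u,w,v)=e^{Q(u,v)}\,\mathbb E\exp\big\{(\varepsilon^{-2}K_3+R)(\varepsilon u,\varepsilon(w+iG),\varepsilon v)\big\}. \tag{2}$$

This is a series in $\varepsilon$, and the coefficients of $\log\mathcal M$ are polynomials in $(u,w,v)$. The *defect exponent* $r\in\{0,1,\dots,\infty\}$ is the least power of $\varepsilon$ in $\square\log\mathcal M$. For example, $r=0$ means that the long-run partial covariance of $X$ and $Z$ given $Y$ is nonzero.

**Theorem 2.4 (Lower Bound).** *Under Assumption 2.2, if $r<\infty$, there is $c>0$ such that $\delta_k\ge ck^{-r/2}$ for all large $k$.*

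The proof is in Appendix A. The remaining task is to decide when $r$ can be infinite.

## 3 Conditional Independence Consistency: Models without Memory

In this section the $\Xi_t$ are i.i.d. copies of $(X,Y,Z)$, all moments are finite, and $Y$ is nonsingular. Chains and forks without self-lags are the cases in which $X\perp\!\!\!\perp Z\mid Y$.

### 3.1 Definitions

A random variable $T$ satisfies *Carleman's condition* if $\sum_n(\mathbb ET^{2n})^{-1/(2n)}=\infty$. It is enough that $\mathbb Ee^{c|T|}<\infty$ for some $c>0$.

**Definition 3.1 (Cumulant-Affine Variable).** $X$ is *cumulant-affine in $Y$* if, for every $j\ge1$, the $j$th cumulant of the conditional law of $X$ given $Y$ equals $a_j+b_jY$ almost surely, for constants $a_j,b_j$.

A linear mechanism $X=\alpha Y+N$ is cumulant-affine. For positive $Y$, so are a Poisson count with mean $Y$ and the variable $\sqrt Y\,N$ with independent centered Gaussian $N$.

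### 3.2 Necessary and Sufficient Conditions for Consistency

**Theorem 3.2 (Classification of Consistent Models).** *Suppose that each of $X,Y,Z$ satisfies Carleman's condition. The following are equivalent.*

- *(i) The process is consistent at infinitely many $k$.*
- *(ii) $\liminf_k k^N\delta_k=0$ for every $N$.*
- *(iii) $X\perp\!\!\!\perp Z\mid Y$, and $X$ or $Z$ is cumulant-affine in $Y$.*
- *(iv) For every $k$, $S_X\perp\!\!\!\perp(Y_{1:k},Z_{1:k})\mid S_Y$; or the same holds with $X$ and $Z$ exchanged.*
- *(v) The process is consistent at every $k$.*

*Moreover, $p=\infty$ if and only if $X$ is cumulant-affine in $Y$, and likewise for $q$ and $Z$.*

The proof is in Appendix C. The integrand in (1) has one factor for each side of the model, and two nonlinear factors might conceivably cancel. The theorem shows that they can do so for only finitely many $k$. It also does not assume $X\perp\!\!\!\perp Z\mid Y$. Hence aggregation can conceal a true conditional dependence for only finitely many $k$.

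**Corollary 3.3 (Necessity of Partial Linearity).** *Under the hypotheses of Theorem 3.2, consider models with independent nondegenerate noises.*

1. *The fork $X=f(Y)+N_X$, $Z=g(Y)+N_Z$ is consistent at infinitely many $k$ if and only if $f(Y)$ or $g(Y)$ is almost surely affine in $Y$.*
2. *The chain $X=N_X$, $Y=\alpha X+N_Y$, $Z=g(Y)+N_Z$, with $\alpha\ne0$, is consistent at infinitely many $k$ if and only if $g(Y)$ is almost surely affine in $Y$ or both $N_X$ and $N_Y$ are Gaussian.*

The proof is also in Appendix C. Part 2 shows that the Gaussian hypothesis in Corollary 4.6 of Fan et al. cannot be dropped.

### 3.3 Size of the Violation

**Theorem 3.4 (Sharp Rate).**

1. *We have $r\le p+q$. Hence, if $p,q<\infty$, then $\delta_k\ge ck^{-(p+q)/2}$ for some $c>0$ and all large $k$.*
2. *If $(X,Y,Z)$ has a density and $r<\infty$, then $\delta_k\asymp k^{-r/2}$ as $k\to\infty$.*
3. *For all integers $p,q\ge1$, there is a fork with these orders, a positive density and Gaussian tails, for which $r=p+q$.*

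The proof is in Appendix B. For instance, suppose that both regression residuals are correlated with $Y^2$. Then the conditional mutual information of the aggregates is eventually at least $ck^{-2}$, however the rest of the model is tuned.

## 4 Conditional Independence Consistency: Models with Memory

With memory the boundary term $R$ can be nonzero, and it can cancel the obstruction behind the bound $r\le p+q$. The next three terms of the expansion show that complete cancellation forces a rigid shape.

**Theorem 4.1 (Affine or Conic).** *Let Assumption 2.2 hold. Suppose that the process is consistent at infinitely many $k$, or merely that $\liminf_k k^N\delta_k=0$ for every $N$. Then $\square L=0$, and one of the following holds.*

- *(a) All $\lambda_j^X$ are affine, or all $\lambda_j^Z$ are affine.*
- *(b) For each of $X$ and $Z$, the first long-run conditional cumulant $\lambda$ that is not affine satisfies*
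$$\lambda''(m)=c_0(1+c_1m+c_2m^2)^{-3/2} \tag{3}$$
*for some constants with $c_0\ne0$. Equivalently, its graph is an arc of a nondegenerate conic.*

The proof is in Appendix D. No causal structure is assumed, and Carleman's condition is not needed. As an example, suppose that both long-run regressions $\lambda_1^X,\lambda_1^Z$ are nonlinear and one of them is not a conic. Then consistency fails for every large $k$.

**Corollary 4.2 (Forks Driven by a Gaussian Autoregression).** *Let $(Y_t)$ be a stationary Gaussian AR(1) process with nondegenerate innovations. Let $X_t=f_X(Y_t,N_{X,t})$ and $Z_t=f_Z(Y_t,N_{Z,t})$, where the two i.i.d. noise sequences and $(Y_t)$ are mutually independent. Suppose that $X_1$ and $Z_1$ satisfy Carleman's condition.*

*If $X_1$ or $Z_1$ is cumulant-affine in $Y_1$, the process is consistent at every $k$. Otherwise $r<\infty$, and it is consistent at only finitely many $k$.*

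The proof is also in Appendix D.

## 5 Examples for the Sharpness of the Conditions

**Example 5.1 (Finitely Many $k$ Do Not Suffice).** Fix $n$. Let $Y'$ be uniform on $(0,1)$, and let $Y''$ be independent and uniform on $\{0,1,2\}$. With independent Gaussian noises, put

$$Y=Y'+nY'',\qquad X=(Y')^2+N_X,\qquad Z=(Y'')^2+N_Z.$$

For $k\le n$, the sum $S_Y$ determines both $\sum Y_t'$ and $\sum Y_t''$, so this fork is consistent at $k$. Neither regression on $Y$ is affine. Thus consistency on a fixed finite set of $k$ never implies (iii).

**Example 5.2 (Carleman's Condition Is Sharp).** Let $\mu_n>0$ be any nondecreasing sequence with $\sum1/\mu_n<\infty$. Write $\operatorname{sinc}y=(\sin y)/y$, and give $Y$ a density proportional to

$$\operatorname{sinc}^2(y)\prod_{j\ge1}\operatorname{sinc}^2(y/\mu_j).$$

The density is positive almost everywhere. Bounding the first $n$ factors of the product by $\mu_j^2/y^2$ gives $\mathbb EY^{2n}\le C\mu_n^{2n}$. The displayed function is the characteristic function of a sum of uniform variables bounded by $T=2+2\sum1/\mu_j$. Hence the characteristic function $\chi$ of $Y$ vanishes outside $[-T,T]$.

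Given $Y$, let $X$ and $Z$ be independent Bernoulli variables with means $(1+\cos3TY)/2$ and $(1+\cos9TY)/2$. Neither is cumulant-affine. With indices in $\{-1,0,1\}$, write

$$\mathbb E[e^{i\alpha X}\mid Y]=\sum_jc_je^{3iTjY},\qquad \mathbb E[e^{i\beta Z}\mid Y]=\sum_ld_le^{9iTlY}.$$

The nine translates $\chi(\xi+3Tj+9Tl)$ have disjoint supports, so

$$\mathbb Ee^{i\alpha S_X+i\xi S_Y+i\beta S_Z}=\sum_{j,l}c_j^kd_l^k\,\chi(\xi+3Tj+9Tl)^k.$$

It follows that

$$\mathbb E[e^{i\alpha S_X+i\beta S_Z}\mid S_Y]=\Big(\sum_jc_j^ke^{3iTjS_Y}\Big)\Big(\sum_ld_l^ke^{9iTlS_Y}\Big).$$

The fork is therefore consistent at every $k$. So Theorem 3.2 fails under every moment growth bound that violates Carleman's condition.

**Example 5.3 (The Conic Exception Occurs).** Put $x=e^u$, $z=e^v$ and $\sigma^2=2/(4-x-z)$. Let $Y$ be standard normal, and let $P,P'$ be conditionally independent Poisson variables with mean $Y^2/4$. Then $(P,Y,P')$ has moment generating function $M=\sigma e^{\sigma^2\theta^2/2}$. The functions $\sigma$, $1/(2-x)$ and $1/(2-z)$ are also moment generating functions.

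Take independent $\Xi_t$ with moment generating functions

$$\frac{M}{(2-x)(2-z)}\quad(t=1),\qquad \frac{\sigma M}2\Big(\frac1{2-x}+\frac1{2-z}\Big)=\frac{e^{\sigma^2\theta^2/2}}{(2-x)(2-z)}\quad(t\ge2).$$

Assumption 2.2 holds, and the sum has moment generating function $(2-x)^{-k}(2-z)^{-k}\sigma e^{k\sigma^2\theta^2/2}$. Given $S_Y$, the variables $S_X$ and $S_Z$ are therefore independent: each is a Poisson variable with mean $S_Y^2/(4k)$ plus an independent negative binomial variable. The process is consistent at every $k$, although $\lambda_1^X=\lambda_1^Z=1+m^2/4$.

## 6 Conclusion and Limitation

Under the hypotheses of Theorem 3.2, conditional independence holds either at every aggregation level or at only finitely many. Affine conditional cumulants separate the two cases, and the orders of nonlinearity limit how fast a violation can fade. With memory, conics are the only possible exception to the long-run affine condition.

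Limitations: The conditioning variable is scalar. We do not classify the solutions of (1) at a single $k$, and the threshold beyond which consistency fails depends on the model. Outside Corollary 4.2, our conditions for processes with memory are proved only to be necessary. Example 5.3 is not a chain or fork, and we do not know whether case (b) of Theorem 4.1 occurs for one.

## A Proof for the Lower Bound

The first two lemmas follow the standard renewal and Edgeworth arguments.

**Lemma A.1.** *Under Assumption 2.2 there are smooth functions $\mathsf K,\mathsf R$ near $0\in\mathbb R^3$, vanishing at $0$, such that*

$$\mathbb Ee^{i\zeta\cdot(S_X,S_Y,S_Z)}=e^{k\mathsf K(\zeta)+\mathsf R(\zeta)}+O(e^{-ck}).$$

*The error bound is uniform near $0$ and holds for each $\zeta$-derivative. Writing the Taylor series of $\mathsf K,\mathsf R$ as $K(i\zeta),R(i\zeta)$, we have $K_{\theta\theta}(0)>0$.*

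*Proof.* Let $\tau$ be the length of the second block and $\Sigma_j$ the sum of its first $j$ terms. Put

$$F=\mathbb Ez^\tau e^{i\zeta\cdot\Sigma_\tau},\qquad D=\mathbb E\sum_{0\le j<\tau}z^je^{i\zeta\cdot\Sigma_j}.$$

Define $\tau_1,F_1,D_1$ likewise from the first block. The sum of $|\Xi_t|$ over the first two blocks has $L^n$ norm at most $\sum_t\|\Xi_t\|_{2n}\mathbb P(\tau_1+\tau\ge t)^{1/(2n)}<\infty$. So the four functions are holomorphic in a disc $|z|<1+2\eta$ and smooth in $\zeta$. For $|z|<1$, independence of the blocks gives

$$\sum_{k\ge0}z^k\,\mathbb Ee^{i\zeta\cdot(S_X,S_Y,S_Z)}=D_1+\frac{F_1D}{1-F}.$$

Since $\mathbb P(\tau=1)>0$, the only zero of $1-F(z,0)$ in $|z|\le1$ is the simple zero $z=1$. After shrinking $\eta$, for small $\zeta$ there is exactly one zero $z(\zeta)=e^{-\mathsf K(\zeta)}$ in $|z|\le1+\eta$, and it is smooth in $\zeta$. The residue theorem on $|z|=1+\eta$ gives the expansion. The factor $e^{\mathsf R}$ is $F_1D/(z\,\partial_zF)$ at this zero, and it equals $1$ at $\zeta=0$.

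By (c), choose a Borel set $B$ with the following property. Call a block other than the first *good* if it has length one and its $Y$-value lies in $B$. Then good blocks have positive probability, and their law $\nu$ has a $Y$-marginal with bounded density.

Let $E_k$ be the event that at least $ck$ good blocks occur by time $k$. For small $c$, Chernoff's bound shows that $\mathbb P(E_k^c)$ is exponentially small. Condition on which blocks are good and on the contents of all other blocks. This determines $E_k$ and leaves the good blocks i.i.d. with law $\nu$. Hence $\operatorname{Var}S_Y\ge ck\,\mathbb P(E_k)\operatorname{Var}_\nu Y$, which gives $K_{\theta\theta}(0)>0$. ∎

Use the normalization of Section 2.2. Put $\varepsilon=k^{-1/2}$ and $(U,W,V)=\varepsilon(S_X,S_Y,S_Z)$. Let $\varphi$ be the standard normal density.

**Lemma A.2.** *Fix $\alpha,\beta\in\mathbb R$. For large $k$, the measure $\mathbb E[e^{i\alpha U+i\beta V};E_k,W\in dw]$ has a density $f_{\alpha\beta}(w)$. It has the asymptotic expansion $\varphi(w)\mathcal M(i\alpha,w,i\beta)$ in powers of $\varepsilon$, uniformly in $w$.*

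*Proof.* Put $\zeta=(\alpha,\xi,\beta)$. By the conditioning above, the Fourier transform of this measure at $\xi$ has modulus at most $|\hat\nu(\varepsilon\zeta)|^{ck}$.

Fix a small $d>0$. On $|\xi|>d/\varepsilon$, the quantity $|\hat\nu(\varepsilon\zeta)|$ is bounded away from $1$ for large $k$, because it is within $O(\varepsilon)$ of $|\hat\nu(0,\varepsilon\xi,0)|$. Plancherel's theorem gives $\int|\hat\nu(\varepsilon\zeta)|^2d\xi=O(1/\varepsilon)$. So this range contributes an exponentially small amount to the inversion integral.

On $|\xi|\le d/\varepsilon$, Lemma A.1 replaces the transform by $\exp\{\varepsilon^{-2}\mathsf K(\varepsilon\zeta)+\mathsf R(\varepsilon\zeta)\}$ with exponentially small error. We have

$$\varepsilon^{-2}\mathsf K(\varepsilon\zeta)=\int_0^1(1-s)\,\nabla^2\mathsf K(s\varepsilon\zeta)[\zeta,\zeta]\,ds.$$

For small $d$, the real part is at most $C-\xi^2/4$, and each $\varepsilon$-derivative is bounded by a polynomial in $|\xi|$. The Taylor remainder of order $N$ of the exponential is thus $O(\varepsilon^N(1+|\xi|)^{C_N}e^{-\xi^2/4})$, and we may invert term by term. The inverse transform of $(i\xi)^ne^{-\xi^2/2}$ is $\varphi(w)\mathrm{He}_n(w)$, where $\mathrm{He}_n(w)=\mathbb E(w+iG)^n$ is the Hermite polynomial. This gives (2). ∎

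*Proof of Theorem 2.4.* Let $\gamma_{\alpha\beta}(w)=\mathbb E[e^{i\alpha U+i\beta V}\mid W=w]$. Take a conditionally independent law at distance $\delta$ from that of $(U,W,V)$. Its conditional characteristic functions have versions with $|\gamma'_{\alpha\beta}|\le1$ and $\gamma'_{\alpha\beta}=\gamma'_{\alpha0}\gamma'_{0\beta}$ everywhere. Each satisfies $\mathbb E|\gamma_{\alpha\beta}(W)-\gamma'_{\alpha\beta}(W)|\le2\delta$. Hence

$$\mathbb E\,|\gamma_{\alpha\beta}(W)-\gamma_{\alpha0}(W)\gamma_{0\beta}(W)|\le6\delta_k. \tag{4}$$

We have $\|\gamma_{\alpha\beta}f_{00}-f_{\alpha\beta}\|_1\le2\mathbb P(E_k^c)$ and $|f_{\alpha\beta}|\le f_{00}$. On $[-1,1]$, $f_{00}$ is bounded below for large $k$. Up to an exponentially small error, the left side of (4) is therefore at least a positive constant times

$$\int_{-1}^1\Big|\frac{f_{\alpha\beta}}{f_{00}}-\frac{f_{\alpha0}f_{0\beta}}{f_{00}^2}\Big|\,dw.$$

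Suppose $r\ge1$, and let $P\ne0$ be the coefficient of $\varepsilon^r$ in $\square\log\mathcal M$. By Lemma A.2 the integrand is $\varepsilon^re^{-Q(\alpha,\beta)}|P(i\alpha,w,i\beta)|+O(\varepsilon^{r+1})$. Choose $\alpha,\beta$ so that this polynomial in $w$ is nonzero.

If $r=0$, the integrand tends to $|e^{-Q(\alpha,\beta)}-e^{-Q(\alpha,0)-Q(0,\beta)}|$, which is nonzero for $\alpha=\beta=1$. ∎

## B Proofs for the Sharp Rate

Suppress $u,v$ in $K$ and $R$, and put $\Phi(x)=K(\theta^*+x)-K(\theta^*)-mx$.

**Lemma B.1 (Formal Saddlepoint Expansion).** *Define series in $(u,m,v)$ by $L_0=L$, $L_1=\frac12\log H+R(\theta^*)$,*

$$C_n=(-1)^n(2n-1)!!\;e^{-L_1}\operatorname*{Res}_{x=0}\,e^{R(\theta^*+x)}(2\Phi(x))^{-n-1/2}\,dx, \tag{5}$$

*and $\sum_{\ell\ge2}t^{\ell-1}L_\ell=\log\sum_{n\ge0}C_nt^n$. Then*

$$\log\mathcal M-w^2/2=\sum_{\ell\ge0}\varepsilon^{2\ell-2}L_\ell(\varepsilon u,\varepsilon w,\varepsilon v),$$

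*and consequently*

$$r=\min_{\ell\ge0}\,\{2\ell-2+\operatorname{ord}\square L_\ell\}. \tag{6}$$

*Proof.* In this proof $(u,m,v)$ stands for $(\varepsilon u,\varepsilon w,\varepsilon v)$. Put $x=i\varepsilon G$. By (2),

$$\mathcal Me^{-w^2/2}=\mathbb E\exp\big\{\varepsilon^{-2}[K(m+x)-(m+x)^2/2-m^2/2]+R(m+x)\big\}.$$

Apply the Gaussian shift identity $\mathbb EF(x)=\mathbb E[F(x+d)e^{(dx+d^2/2)/\varepsilon^2}]$ with $d=\theta^*-m$. It is valid coefficientwise because $d=O(\varepsilon^2)$. The result is

$$e^{L/\varepsilon^2}\,\mathbb E\exp\big\{\varepsilon^{-2}[\Phi(x)-x^2/2]+R(\theta^*+x)\big\}.$$

Write $\Phi=x^2(1+\Psi(x))/(2H)$, where $\Psi(0)=0$, and expand in powers of $\Psi$. Odd moments vanish, and

$$\mathbb E\big[x^{2n}e^{(1/H-1)x^2/(2\varepsilon^2)}\big]=H^{1/2}(-\varepsilon^2H)^n(2n-1)!!.$$

After the factor $e^{L/\varepsilon^2+L_1}$ is removed, the series multiplying $\varepsilon^{2n}$ is

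$$(-H)^n\sum_j\frac{(-1)^j(2n+2j-1)!!}{2^jj!}\,[x^{2n}]\,\Psi^je^{R(\theta^*+x)-R(\theta^*)}.$$

The fraction equals $(2n-1)!!\binom{-n-1/2}{j}$, so this series is $C_n$. Finally, different $\ell$ contribute different monomials in $(\varepsilon,u,w,v)$, which gives (6). ∎

*Proof of Theorem 3.4, part 1.* Here $R=0$. The terms $\ell=0,1$ of (6) give $\operatorname{ord}\square H\ge r$ and $\operatorname{ord}\square\log H\ge r$. Put $H_{10}=H|_{v=0}$, $H_{01}=H|_{u=0}$ and $H_{00}=H|_{u=v=0}$. Then

$$(H_{10}-H_{00})(H_{01}-H_{00})=H_{00}\,\square H+H_{10}H_{01}\big(1-e^{\square\log H}\big).$$

The left side has order $p+q$, and the right side has order at least $r$. This also holds for infinite orders. Theorem 2.4 gives the bound on $\delta_k$. ∎

*Proof of part 2.* Only the upper bound for $r\ge1$ remains. In this case the normalized covariance matrix is diagonal and nonsingular. We use Theorem 19.5 of Bhattacharya and Ranga Rao (1976). For i.i.d. vectors with a density and finite moments of order $s\ge3$, it states that the Edgeworth expansion through $k^{-(s-2)/2}$ has total variation error $o(k^{-(s-2)/2})$.

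The Fourier transform of the Edgeworth density in its first and third variables is a truncation of $\varphi(w)\mathcal M(i\alpha,w,i\beta)$. By the definition of $r$,

$$\mathcal M(u,w,v)\equiv\mathcal M(u,w,0)\cdot\frac{\mathcal M(0,w,v)}{\mathcal M(0,w,0)}\pmod{\varepsilon^r}.$$

Truncate both factors and invert. Every term is a polynomial times a Gaussian density. So the law of $(U,W,V)$ is within $O(\varepsilon^r)$ of a signed density $a_k(x,w)b_k(w,z)$. Taking the absolute value and normalizing gives a conditionally independent law within $O(\varepsilon^r)$. ∎

*Proof of part 3.* For small $\eta>0$, take the target

$$L^*=(u^2-m^2+v^2)/2+\eta(um^{p+1}+vm^{q+1}),$$

whose orders are $p$ and $q$. The corresponding $K^*$ is $L^*+\theta m$ at the solution of $m=\theta+\eta(p+1)um^p+\eta(q+1)vm^q$. Iterating this equation shows that

$$K^*=(u^2+\theta^2+v^2)/2+\sum_{a+b\ge1}c_{ab}\,\eta^{a+b}u^av^b\theta^{2+a(p-1)+b(q-1)}.$$

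In (2), the term with index $(a,b)$ carries $\varepsilon^{ap+bq}$. Every monomial of $\log\mathcal M$ containing both $u$ and $v$ therefore carries at least $\varepsilon^{p+q}$. So any law whose moments agree with those of $K^*$ through degree $n=p+q+2$ has orders $p,q$ and has $r\ge p+q$. It remains to construct a fork with these moments.

For $0\le a,j,b\le n$, let $t_{ajb}$ be the value of $\mathbb E[\mathrm{He}_a(X)\mathrm{He}_j(Y)\mathrm{He}_b(Z)]$ prescribed by $K^*$. Then $t_{0j0}=\mathbf 1_{j=0}$, and all other values are $O(\eta)$. On any bounded interval $J$, the integrals $\int_Jf\,\mathrm{He}_j\,\varphi$, $0\le j\le n$, can be prescribed by a polynomial $f$ that depends linearly on them. In particular, there are bounded functions $e_1,\dots,e_n$ with $\int e_a\mathrm{He}_j\varphi=\mathbf 1_{a=j}$ for $0\le j\le n$. Consider

$$\varphi(x)\varphi(y)\varphi(z)\Big(1+\sum_{a=1}^nf_a(y)e_a(x)\Big)\Big(1+\sum_{b=1}^ng_b(y)e_b(z)\Big).$$

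Take disjoint bounded intervals $J$, $J'$ and $J_{ab}$ for $1\le a,b\le n$. All $f_a,g_b$ vanish except as follows.

- On $J_{ab}$, put $f_a=\sqrt\eta$ and choose $g_b$ so that $\int_{J_{ab}}f_ag_b\mathrm{He}_j\varphi=t_{ajb}$ for all $j\le n$.
- On $J$, choose each $f_a$ so that $\int_{\mathbb R}f_a\mathrm{He}_j\varphi=t_{aj0}$.
- On $J'$, choose each $g_b$ so that $\int_{\mathbb R}g_b\mathrm{He}_j\varphi=t_{0jb}$.

These functions are uniformly $O(\sqrt\eta)$. For small $\eta$ the display is thus a positive density with Gaussian tails and the required moments. It satisfies $X\perp\!\!\!\perp Z\mid Y$, so conditional quantile functions realize it as a fork. ∎

## C Proofs for the Classification

We use the extended Carleman theorem (de Jeu, 2003, Theorem 2.3). If every coordinate of a random vector satisfies Carleman's condition, then its law is determined by its moments and the polynomials are dense in $L^2$ of that law.

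We also need a conditional version. If $T$ satisfies Carleman's condition, then almost surely so does its conditional law given any $\sigma$-field $\mathcal F$. Indeed, Markov's inequality and the Borel–Cantelli lemma give $\mathbb E[T^{2n}\mid\mathcal F]\le n^2\,\mathbb ET^{2n}$ for all large $n$. For such $T$ we conclude:

> $(*)$ If $\mathcal G\subset\mathcal F$ and every $\mathbb E[T^n\mid\mathcal F]$ is $\mathcal G$-measurable, then the conditional laws of $T$ given $\mathcal F$ and given $\mathcal G$ coincide.

*Proof of Theorem 3.2.* The implications (iv)⇒(v)⇒(i)⇒(ii) are immediate.

*(ii)⇒(iii).* Theorem 2.4 gives $r=\infty$. Then $\square L=0$ by (6), and $p+q=\infty$ by Theorem 3.4. By symmetry assume $p=\infty$. There are then series $a(u),b(u)$ without constant terms such that

$$L(u,m,v)=L(0,m,v)+a(u)+b(u)m.$$

Since $K$ is the critical value in $m$ of $L+\theta m$, this gives

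$$K(u,\theta,v)=a(u)+K(0,\theta+b(u),v). \tag{7}$$

Undoing the normalization changes only $a$ and $b$, so an identity of this form holds for the original variables.

Define polynomials $P_j$ by $e^{a(u)+b(u)y}=\sum_jP_j(y)u^j/j!$. Exponentiating (7) and comparing coefficients gives

$$\mathbb E[X^jY^nZ^l]=\mathbb E[P_j(Y)Y^nZ^l]\quad\text{for all }j,n,l.$$

Density of the polynomials in $(Y,Z)$ yields $\mathbb E[X^j\mid Y,Z]=P_j(Y)$. By $(*)$, $X\perp\!\!\!\perp Z\mid Y$. The conditional cumulant series of $X$ is $a(u)+b(u)Y$, so $X$ is cumulant-affine.

*(iii)⇒(iv).* Suppose that $X$ is cumulant-affine. Given $(Y_{1:k},Z_{1:k})$, the $X_t$ are independent, and the $j$th cumulant of $S_X$ is $ka_j+b_jS_Y$. The variable $S_X$ satisfies Carleman's condition because $\|S_X\|_{2n}\le k\|X\|_{2n}$. Now $(*)$ gives (iv).

For the last assertion, $p=\infty$ is equivalent to (7) at $v=0$. By density of the polynomials in $Y$, that identity is equivalent to $X$ being cumulant-affine. ∎

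*Proof of Corollary 3.3.* The variable $g(Y)+N_Z$ has conditional mean $g(Y)+\mathbb EN_Z$ and constant higher conditional cumulants. It is therefore cumulant-affine exactly when $g(Y)$ is affine. The same holds for $f(Y)+N_X$, which proves part 1.

For part 2 we must show that $X$ is cumulant-affine exactly when $X$ and $N=N_Y$ are Gaussian. Sufficiency is Gaussian regression. Necessity is a regression argument of the type used by Laha and Lukacs (1960). Rescale so that $\alpha=1$. In terms of marginal cumulant series, (7) at $v=0$ reads

$$K_X(u+\theta)+K_N(\theta)=a(u)+K_Y(\theta+b(u)).$$

Its first two $u$-derivatives at zero are

$$K_X'=a_1+b_1K_Y',\qquad K_X''=a_2+b_2K_Y'+b_1^2K_Y''.$$

Thus $b_1=\operatorname{Var}X/\operatorname{Var}Y\in(0,1)$ and $b_1(1-b_1)K_Y'''=b_2K_Y''$. So $Y$ has the moments, and hence the law, of a Gaussian variable or of an affine image of a Poisson variable. Nonsingularity excludes the latter. Then $K_Y$, $K_X$ and $K_N$ are all quadratic. ∎

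## D Proofs for Models with Memory

*Proof of Theorem 4.1.* By Theorem 2.4 and (6), $\square L_\ell=0$ for all $\ell$. Assume that (a) fails, so that $p,q<\infty$. We prove (3) for $X$; the proof for $Z$ is symmetric. We use the normalization, under which $H(0)=1$ and all powers of $H$ are power series. A prime denotes $\partial_m$. Put $h=H'/H$ and $\rho=L_1'$.

Formula (5) expresses $C_n$ with powers of $H$ in the denominator. We construct a ring that contains every $C_n$ but not $1/H$. The resulting pole terms must vanish, and this yields differential equations.

*Step 1: a ring in which $H$ is not invertible.* Let $\mathbb F=\mathbb R((m))$. Let $\mathcal R$ be the subring of the domain $\mathbb F[[u,v]][1/(uv)]$ generated by the fields $\mathbb F((u))$ and $\mathbb F((v))$. Comparing coefficients of powers of $v$ shows that these fields are linearly disjoint over $\mathbb F$. Hence $\mathcal R\cong\mathbb F((u))\otimes_{\mathbb F}\mathbb F((v))$.

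Every series annihilated by $\square$ lies in $\mathcal R$. So $\mathcal R$ contains $H$, $\rho$ and all $L_\ell$. It also contains the $C_n$, which are polynomials in the $L_\ell$.

Write $H=H_1(u,m)+H_2(m,v)$. Since $p,q<\infty$, we have $\partial_uH_1\ne0$ and $\partial_vH_2\ne0$. Both $H_1$ and $H_2$ are therefore transcendental over $\mathbb F$, and

$$\mathcal R/H\mathcal R\cong\mathbb F((u))\otimes_{\mathbb F(T)}\mathbb F((v)),$$

where $T$ acts as $H_1$ on the left and as $-H_2$ on the right. A tensor product of fields over a field of characteristic zero is nonzero and has no nonzero nilpotents.

Let $\mathcal S$ be the localization of $\mathcal R$ at a prime minimal over $H\mathcal R$. Then $\mathcal S/H\mathcal S$ is reduced and has only one prime ideal, so it is a field. The field $\mathbb F((u))$ embeds in it. The ring $\mathcal S$ is stable under $\partial_m$ and $\partial_u$.

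*Step 2: a change of variable in the residue.* We parametrize the curve $(\theta,K)$ by affine arc length. Put $\dot f=H^{-2/3}f'$, and let

$$f[s]=f+\dot fs+\ddot fs^2/2+\cdots.$$

The map $f\mapsto f[s]$ is a continuous ring homomorphism that fixes $u$ and $v$. The dot derivatives of $\theta^*$ and $K(\theta^*)$ are $y_1=H^{1/3}$ and $y_2=mH^{1/3}$. Their Wronskian $y_1\dot y_2-y_2\dot y_1$ equals $1$, so both solve $\ddot y=-\kappa y$, where

$$\kappa=-\tfrac13H^{-4/3}(h'-h^2/3),\qquad \dot\kappa=-\tfrac1{27}H^{-2}(9h''-18hh'+4h^3). \tag{8}$$

Substitute $x=\theta^*[s]-\theta^*$ in (5). Then $d\Phi/ds=y_2[s]-my_1[s]$. Hence $\Phi=H^{-1/3}\phi(s)$, where

$$\phi_{sss}=-\kappa[s]\,\phi_s,\qquad\phi=s^2/2+O(s^4). \tag{9}$$

Also $e^{R(\theta^*+x)}dx=A[s]\,ds$ with $A=e^{L_1}H^{-1/6}$. Residues are invariant under formal changes of variable, so

$$C_n=(-1)^n(2n-1)!!\,H^{n/3}e_n,\qquad e_n:=[s^{2n}]\,\frac{A[s]}A\Big(\frac{2\phi}{s^2}\Big)^{-n-1/2}. \tag{10}$$

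Write $\kappa[s]=\sum_j\kappa_js^j$ and $2\phi/s^2=1+\sum_{j\ge2}\psi_js^j$. Solving (9) gives

$$\psi_2=-\frac{\kappa_0}{12},\qquad\psi_3=-\frac{\kappa_1}{30},\qquad\psi_4=-\frac{\kappa_2}{60}+\frac{\kappa_0^2}{360},\qquad\psi_5=-\frac{\kappa_3}{105}+\frac{\kappa_0\kappa_1}{420},$$

$$\psi_6=-\frac{\kappa_4}{168}+\frac{13\kappa_0\kappa_2}{10080}+\frac{\kappa_1^2}{2016}-\frac{\kappa_0^3}{20160}.$$

With $\omega=\dot A/A=H^{-2/3}(\rho-h/6)$, we obtain $2e_1=\dot\omega+\omega^2+\kappa/4$.

*Step 3: reduction modulo $H$.* Expanding the last identity gives

$$-2H^3C_1=H^2(\rho'+\rho^2)-\rho HH'-\tfrac14HH''+\tfrac5{12}(H')^2.$$

Hence $(H')^2\in H\mathcal S$. Since $\mathcal S/H\mathcal S$ is a field, $H'\in H\mathcal S$. In other words $h\in\mathcal S$, and $\partial_m$ preserves $H\mathcal S$.

Put $\mathcal S_j=H^{-2j/3}\mathcal S$. The dot derivative maps $\mathcal S_j$ into $\mathcal S_{j+1}$ and $H\mathcal S_j$ into $H\mathcal S_{j+1}$. It therefore acts on the graded ring

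$$\mathcal G=\bigoplus_{j\ge0}\mathcal S_j/H\mathcal S_j.$$

This is a polynomial ring in one variable over $\mathcal S/H\mathcal S$, so it is a domain. We have $\omega\in\mathcal S_1$, $\kappa_j\in\mathcal S_{j+2}$ and $e_n\in\mathcal S_{2n}$. Because $C_n\in\mathcal S$, (10) gives $e_n\in H^n\mathcal S_{2n}$. Thus $e_1=e_2=e_3=0$ in $\mathcal G$.

*Step 4: solving the three equations in $\mathcal G$.* Write $A[s]/A=\sum_j\alpha_js^j$, so that $\alpha_j\in\mathcal S_j$, $\alpha_0=1$ and $\alpha_1=\omega$. We have $\ddot A=(2e_1-\kappa/4)A$, and $e_1$ vanishes in $\mathcal G$ together with all its dot derivatives. So, in $\mathcal G$,

$$\alpha_2=-\frac{\kappa_0}8,\qquad\alpha_3=-\frac{\kappa_1+\kappa_0\omega}{24},\qquad\alpha_4=-\frac{\kappa_2+\kappa_1\omega+\kappa_0\alpha_2}{48},$$

$$\alpha_6=-\frac{\kappa_4+\kappa_3\omega+\kappa_2\alpha_2+\kappa_1\alpha_3+\kappa_0\alpha_4}{120}.$$

The binomial expansion in (10) now gives

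$$e_2=\alpha_4-\tfrac52(\psi_4+\omega\psi_3+\alpha_2\psi_2)+\tfrac{35}8\psi_2^2=\frac{\kappa_2+3\omega\kappa_1}{48}$$

and

$$\begin{aligned}
e_3&=\alpha_6-\tfrac72(\psi_6+\omega\psi_5+\alpha_2\psi_4+\alpha_3\psi_3+\alpha_4\psi_2)\\
&\quad+\tfrac{63}8(\psi_3^2+2\psi_2\psi_4+2\omega\psi_2\psi_3+\alpha_2\psi_2^2)-\tfrac{231}{16}\psi_2^3\\
&=\frac{\kappa_4}{80}+\frac{\omega\kappa_3}{40}+\frac{\kappa_0\kappa_2}{192}+\frac{\omega\kappa_0\kappa_1}{40}+\frac{\kappa_1^2}{400}.
\end{aligned}$$

From $e_2=0$ we get $\kappa_2=-3\omega\kappa_1$. Differentiate this twice, using $\dot\kappa_j=(j+1)\kappa_{j+1}$ and $\dot\omega=-\omega^2-\kappa_0/4$:

$$\kappa_3=\big(7\omega^2+\tfrac14\kappa_0\big)\kappa_1,\qquad\kappa_4=\big(-14\omega^3-\tfrac54\omega\kappa_0+\tfrac1{16}\kappa_1\big)\kappa_1.$$

On substitution into $e_3$, the terms in $\omega^3\kappa_1$ and $\omega\kappa_0\kappa_1$ cancel. What remains is

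$$0=e_3=\tfrac{21}{6400}\,\kappa_1^2.$$

So $\kappa_1=\dot\kappa$ vanishes in $\mathcal G$. By (8), $9h''-18hh'+4h^3\in H\mathcal S$.

*Step 5: Monge's equation.* Let $g=\partial_uH$, a nonzero element of $\mathbb F((u))$. Applying $\partial_u$ to $H'=hH$ gives $h\equiv g'/g$ modulo $H\mathcal S$. This congruence may be differentiated in $m$. Substitute it into the conclusion of Step 4 and multiply by $g^3$. Since $\mathbb F((u))$ embeds in $\mathcal S/H\mathcal S$, we obtain the exact identity

$$9g^2g'''-45gg'g''+40(g')^3=0. \tag{11}$$

Now $g=-\sum_j(\lambda_j^X)''u^{j-1}/(j-1)!$, and (11) is homogeneous. So the first nonzero $y=(\lambda_j^X)''$ also solves (11). Write $y=c_0m^n+\cdots$ with $c_0\ne0$. The coefficient of $m^{3n-3}$ in (11) is $2c_0^3\,n(2n+3)(n+3)$, so $n=0$. Equation (11) then says that $((y/c_0)^{-2/3})'''=0$, which is (3). ∎

*Proof of Corollary 4.2.* Sufficiency follows from the proof of (iii)⇒(iv) in Appendix C, which does not use independence of the $Y_t$.

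For the converse, standardize $Y_t$. The Markov criterion of Section 2.1 applies to $(Y_t)$ with $V(y)=y^2$. Adjoining the noises to its blocks gives Assumption 2.2. Put $\sigma^2=\sum_{t\in\mathbb Z}\operatorname{Cov}(Y_0,Y_t)>0$.

Suppose that neither side is cumulant-affine. Let $j$ and $l$ be the indices of the first non-affine conditional cumulants. Modulo $(u^{j+1},v^{l+1})$, the joint conditional cumulant series of $(X_t,Z_t)$ given $Y_t=y$ is

$$a+by+u^jf(y)+v^lg(y).$$

Here $a,b$ are polynomials in $u,v$ with $\square a=\square b=0$. The functions $f,g$ are nonzero, and we take them orthogonal to $1$ and $y$ in $L^2(\varphi)$ by absorbing their affine parts into $a+by$. Define

$$\bar f(m)=\mathbb Ef(Y_1+m)=\sum_{n\ge2}\mathbb E[f(Y_1)\mathrm{He}_n(Y_1)]\,\frac{m^n}{n!},$$

and define $\bar g$ likewise. Both functions are entire and not affine.

Tilting by $e^{\vartheta S_Y}$ shifts $Y_t$ by $\vartheta\operatorname{Cov}(Y_t,S_Y)$, and $k^{-1}\sum_t\operatorname{Cov}(Y_t,S_Y)^n\to\sigma^{2n}$ for each $n$. With $\vartheta=\theta+b$, we get, modulo the same ideal,

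$$K\equiv a+\sigma^2\vartheta^2/2+u^j\bar f(\sigma^2\vartheta)+v^l\bar g(\sigma^2\vartheta)+u^jv^l\gamma(\vartheta),$$

where $\gamma$ is a series with $\gamma(0)=\lim_kk^{-1}\operatorname{Cov}\big(\sum_tf(Y_t),\sum_tg(Y_t)\big)$. Taking the critical value of $K-m\theta$ gives

$$L\equiv a+bm-\frac{m^2}{2\sigma^2}+u^j\bar f(m)+v^l\bar g(m)+u^jv^l\big\{\gamma(m/\sigma^2)-\sigma^2\bar f'(m)\bar g'(m)\big\}.$$

Assume $r=\infty$, which is all that the proof of Theorem 4.1 uses. Case (a) fails, so $\bar f$ and $\bar g$ satisfy (3). The identity $(\bar f'')^2(1+c_1m+c_2m^2)^3=c_0^2$ then holds between entire functions. The polynomial factor can have no complex zero, so $c_1=c_2=0$.

Hence $f=c_f\mathrm{He}_2$, and similarly $g=c_g\mathrm{He}_2$, with $c_fc_g\ne0$. The coefficient of $u^jv^lm^0$ in $L$ is then

$$\gamma(0)=2c_fc_g\sum_{t\in\mathbb Z}\operatorname{Cov}(Y_0,Y_t)^2\ne0.$$

This contradicts $\square L=0$. So $r<\infty$, and Theorem 2.4 completes the proof. ∎
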